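# Age-of-Information-Aware Event Capture Without Learning: The Value of Timestamp Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—In uncertain event capture, a platform polls Points of Interest (PoIs) at which events occur randomly, and each poll returns the timestamp of the latest event. Existing schedulers use these timestamps to learn the event probabilities and to track belief states. We ask how much Age of Information (AoI) is lost by ignoring the timestamps altogether. First, we determine the worst-case loss over all scheduling constraints. It is an explicitly defined factor $\rho^*=1.32\ldots$, and this factor is sharp. Next, we prove a lower bound on AoI at a given capture rate, in which the delays caused by rare events and by rare captures add up. It follows that, with one capture per slot and an average budget, a fixed golden-ratio schedule is within a factor $8/7$ of the optimal feedback strategy that knows all event probabilities. The schedule uses neither these probabilities nor any observation. The best earlier guarantee we know for such sources is $4$. For unreliable links, we improve the factor $4$ to $2$ against the same class of strategies.**

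***Index Terms*—Event capture, age of information, adaptivity gap, partial observation.**

## I. Introduction

### A. Background and Motivation

Zhou, Xu, Xu, Xiao, and Wu [1] study a crowdsensing platform that keeps a copy of the latest event at each of several PoIs. A worker sent to a PoI may find nothing new, and even a new event may already be old. The platform therefore uses the returned timestamps in two ways. It learns the event probabilities by Thompson sampling, and it feeds belief states to a Drift-Plus-Penalty (DPP) rule. Their analysis measures regret against the same rule run with known probabilities.

This leaves a basic question open: *how much can learning and feedback be worth in this model?* The platform could pretend that fresh data is always available, fix a schedule, and never look at a timestamp. We compare such a *blind* platform with the best strategy that knows the event probabilities and uses every observation.

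### B. Challenges

The first challenge is that feedback does help. By returning early after a stale capture and late after a fresh one, a strategy spends more time holding fresh copies. Bounding this advantage means bounding all policies of a partially observed control problem with unbounded states.

The second challenge is that the usual lower bounds are too weak. The AoI of a blind schedule is the sum of the mean age of the event and the mean time since the last capture. Each term separately bounds the AoI of a feedback strategy from below, but this loses a factor of $2$. We need bounds that keep most of both terms.

### C. Solution and Contribution

We embed the events in a Poisson process and construct potential functions of the last observed age. Our contributions are as follows:

- Under any constraint on the schedule, feedback and knowledge of the event probabilities together improve AoI by at most a factor $\rho^*=1.32\ldots$, and no smaller constant is valid (Theorem 1). Hence every approximation guarantee for always-available data transfers to uncertain events.
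- We derive an additive age–rate lower bound for all feedback strategies (Theorem 2).
- Under the constraints of [1], the classical golden-ratio schedule is an $8/7$-approximation of the optimal long-run AoI, for all event probabilities at once (Theorem 3). With unreliable links, stationary randomization is a $2$-approximation (Corollary 1).
- We give exact examples that limit further improvement. We also show that the belief-DPP benchmark of [1] can lose a factor approaching the number of PoIs.

## II. System Model and Problem Formulation

### A. System Overview and AoI Models

There are $N$ PoIs. In each slot, PoI $i$ produces an event with probability $\theta_i\in(0,1]$, independently across slots and PoIs.

**Definition 1 (AoI of Event and of Event Copy [1]).** The age $X_i(t)$ is $0$ if an event occurs at PoI $i$ in slot $t$, and is $X_i(t-1)+1$ otherwise. Let $\pi_i(t)\in\{0,1\}$ indicate a capture. The age of the platform's copy is

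$$Y_i(t)=\begin{cases}X_i(t-1)+1,&\pi_i(t)=1,\\ Y_i(t-1)+1,&\pi_i(t)=0,\end{cases}\tag{1}$$

with $X_i(0)=Y_i(0)=0$. A capture in slot $t$ reveals the *reading* $X_i(t-1)$.

**Definition 2 (Strategy).** A strategy chooses each slot's captures from its earlier readings, private randomness, and side information $U$ that is independent of the events, such as worker positions or link states. It may depend on $\theta$. It is *blind* if it does not use the readings.

**Definition 3 (Capture Age).** Let $\tau_i(t)+1$ be the latest slot up to $t$ in which PoI $i$ is captured, with $\tau_i(t)=0$ if there is none. The capture age is $\delta_i(t)=t-\tau_i(t)$.

Thus $Y_i(t)=X_i(\tau_i(t))+\delta_i(t)$, and $\delta_i$ is the AoI that would result if fresh data were always available. For each PoI, omitting its index, we write

$$\mu=\frac{1-\theta}{\theta},\qquad \eta=-\ln(1-\theta),\qquad b=\frac1\eta,\qquad \varepsilon=\mu+\frac12-b.$$

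Here $\varepsilon=\frac12\coth\frac\eta2-\frac1\eta\in(0,\frac12]$ increases with $\eta$. For $\theta=1$ we set $b=0$ and $\varepsilon=\frac12$.

### B. Problem Formulation

For weights $\gamma_i\ge0$, define

$$J_\theta(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_i\gamma_i\mathbb EY_i(t),\qquad D(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_i\gamma_i\mathbb E\delta_i(t).$$

A *constraint* is any set of permitted joint laws of $(U,\pi)$. This covers budgets, travel times, multiple workers, and interference. Let $\mathrm{OPT}_\theta$ be the infimum of $J_\theta$ over the permitted strategies. The long-run version of the problem in [1], with capture costs $c_i$ and budget $B$, is

$$\textbf{P1:}\quad\min J_\theta(\pi)\quad\text{s.t.}\quad\sum_i\pi_i(t)=1\ \ \forall t,\qquad\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_ic_i\mathbb E\pi_i(t)\le B.$$

## III. Algorithm Design

### A. Problem Transformation

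For blind strategies, the event probabilities contribute only a constant. Versions of this observation appear in [2], [3].

**Lemma 1.** *Every blind strategy satisfies $J_\theta(\pi)=\sum_i\gamma_i\mu_i+D(\pi)$.*

*Proof.* By independence, $\mathbb EX_i(\tau_i(t))=\mu_i\big(1-\mathbb E(1-\theta_i)^{\tau_i(t)}\big)$. If $D(\pi)<\infty$, every PoI of positive weight is almost surely captured infinitely often, so this tends to $\mu_i$. Otherwise both sides are infinite. □

A blind platform therefore has nothing to learn. It only needs to minimize $D$.

### B. The Detailed Golden-Ratio Algorithm

For **P1**, we choose capture rates from the convex program

$$\min_{r\ge0}\ \sum_i\frac{\gamma_i}{r_i}\quad\text{s.t.}\quad\sum_ir_i=1,\qquad\sum_ic_ir_i\le B.\tag{2}$$

Terms of zero weight are omitted, and we assume that the minimum is finite. We realize these rates by the Golden-Ratio (GR) rule of Itai and Rosberg [4], which Bar-Noy *et al.* [5] applied to periodic scheduling. The rule is classical, and our contribution is its guarantee against feedback strategies.

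> **Algorithm 1: GR for Uncertain Event Capture**
> **input:** weights $\gamma$, costs $c$, budget $B$.
> 1. Compute a minimizer $r^*$ of (2).
> 2. Partition $[0,1)$ into intervals $I_1,\dots,I_N$ of lengths $r_1^*,\dots,r_N^*$.
> 3. In slot $t$, capture the PoI $i$ with $t\alpha\bmod1\in I_i$, where $\alpha=(\sqrt5-1)/2$.

By equidistribution, GR has rates $r^*$ and is feasible for **P1**.

## IV. Theoretical Analysis

We first define the constant. Let $u(d)=d-1+e^{-d}$ and $x_+=\max\{x,0\}$. For $\kappa>0$ and $x\ge0$, put

$$R_\kappa(x,d)=(1-x)u(d)-\kappa\Big(d+\frac{d^2}2\Big),\qquad W_\kappa(x)=\max_{d\ge1/2}R_\kappa(x,d),$$

$$v_\kappa(x)=\big(\kappa+W_\kappa(x)-W_\kappa(0)\big)_+,\qquad H_\kappa=\int_0^\infty e^{-x}v_\kappa(x)\,dx.$$

The Appendix shows that the equation

$$W_\kappa(0)+H_\kappa=\kappa\tag{3}$$

has exactly one root $\kappa^*$ in $(8/33,\,0.248)$. Set $\rho^*=1/(1-\kappa^*)$, so that $1.32<\rho^*<1.33$.

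For one PoI and a horizon $T$, let $\bar Y$, $\bar\delta$, and $r$ be the expected averages of $Y_i(t)$, $\delta_i(t)$, and $\pi_i(t)$ over $1\le t\le T$.

**Theorem 1 (Sharp Value of Feedback).**

*(i) Every strategy satisfies, at every PoI,*

$$\bar Y\ge\frac{\mu+\bar\delta}{\rho^*}-\frac{5}{4\theta^2T}.$$

*(ii) Under any constraint, the infimum of $J_\theta$ over permitted blind strategies is at most $\rho^*\mathrm{OPT}_\theta$. A blind strategy that minimizes $D$ among them within a factor $q\ge1$ satisfies $J_\theta\le q\rho^*\mathrm{OPT}_\theta$ for all $\theta$.*

*(iii) Statement (ii) fails for every constant smaller than $\rho^*$, even with one PoI.*

*Proof.* See the Appendix. □

Part (i) compares a strategy with a blind one that has equally irregular gaps. The next theorem uses only the capture rate.

**Theorem 2 (Age–Rate Bound).** *Let $(a_0,a_1)$ be either $(0.8773,\,0.4857)$ or $(3/4,\,1/2)$. For $\theta T\ge3$, every strategy satisfies*

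$$\bar Y\ge\varepsilon+\Big(1-\frac3{\theta T}\Big)\Big(a_0b+\frac{a_1}{r+1/T}\Big).$$

*Proof.* See the Appendix. □

*Remark 1.* Blind capture with integer period $1/r$ has long-run AoI $\varepsilon+b+1/(2r)$. At the same rate, feedback can therefore save at most $12.3\%$ of $b$ plus $2.9\%$ of $1/(2r)$.

**Theorem 3 (Approximation Ratio).** *In **P1**, $J_\theta(\mathrm{GR})\le\frac87\,\mathrm{OPT}_\theta$ for every $\theta\in(0,1]^N$.*

*Proof.* See the Appendix. □

Now suppose that an attempt at PoI $i$ succeeds independently with probability $p_i>0$. The outcome is known only afterwards, a failure returns no reading, and the constraints of **P1** apply to attempts.

**Corollary 1 (Unreliable Links).** *Let $r^*$ minimize (2) with weights $\gamma_i/p_i$. Attempting PoI $i$ with probability $r_i^*$, independently in each slot, gives $J_\theta\le2\,\mathrm{OPT}_\theta$.*

*Proof.* By Lemma 1, this strategy costs $\sum_i\gamma_i(\mu_i+1/(p_ir_i^*))$. For any feasible strategy, take a sequence of horizons along which its attempt rates converge. The limit is feasible for (2). Applying Theorem 2 to the successful attempts, with the link states in $U$, gives

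$$J_\theta\ge\sum_i\gamma_i\Big(\frac34\mu_i+\frac1{2p_ir_i^*}\Big).\qquad\square$$

*Remark 2.* The system in [1] resets every $L$ slots. Theorem 1(i) and Theorem 2 hold within each episode with $T=L$, because earlier episodes count as side information. They therefore cover learning algorithms, with errors that vanish as $L\to\infty$. We do not claim the limiting ratios for short episodes.

## V. Exact Examples

In place of simulations, we evaluate four instances analytically.

*1) A cool-down constraint nearly attains $\rho^*$.* Take one PoI with $\theta=1/n$. A worker who leaves cannot return soon, so each gap between captures must be $1$ or at least $3n$. The capture rate is at most $B=n/(3n+\mu)$, which tends to $1/4$.

Consider waiting $3n$ slots after a reading of $0$, and one slot otherwise. A cycle between zero readings contains on average $3n+\mu$ slots and $n$ captures. Its expected total AoI is asymptotic to $\big(\frac92+(1-e^{-3})+1\big)n^2$. Hence $J_\theta\sim(13-2e^{-3})n/8$.

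A blind strategy spends at least a fraction $1-B$ of its time in long gaps. Its AoI is thus at least $\mu+(1-B)3n/2\sim17n/8$. The ratio of the two values tends to $17/(13-2e^{-3})>1.317$.

*2) Every blind strategy can lose $4\%$ in **P1**.* Take $\gamma=c=(1,0)$, $\theta_1=1/n$, $\zeta=(1-1/n)^n$, and $B=1/(n(2-\zeta))$. After a reading $X<n$ at PoI 1, wait $g=2n$ slots. Otherwise wait $g=n$ slots. The gaps are i.i.d. after the first, with $\mathbb Eg=1/B$ and $\operatorname{Var}g=n^2\zeta(1-\zeta)$.

The readings form an ergodic chain, whose stationary law is geometric below $n$. Thus $\mathbb E[X-\mu;X<n]=-n\zeta$. Stationarity of the mean gives $\mathbb E[(X-\mu)(1-(1-\theta_1)^g)]=0$, so $\mathbb E[X-\mu;X\ge n]=n\zeta(1+\zeta)$. Hence $\mathbb E[(X-\mu)g]=-\operatorname{Var}g$, and

$$J_\theta=\frac{\mathbb E[Xg+g(g+1)/2]}{\mathbb Eg}=\mu+\frac12+\frac1{2B}-\frac B2\operatorname{Var}g.$$

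By Lemma 1 and Jensen's inequality, every blind strategy pays at least the first three terms. The ratio tends to $1.0408\ldots$

*3) GR can lose more than $10\%$.* Take $N=58$, equal weights, $\theta_i=1$, and $c_i=B$. Round robin has AoI $29.5$ per PoI. Eq. (12) with $k=9$ gives GR an AoI above $32.66$, so the ratio exceeds $1.107$.

*4) Belief-DPP can lose a factor approaching $N$.* Take $\theta_i=1$, $c_i=B$, and $\gamma_1=n\gamma_j$ for all $j\ge2$. The rule in [1, Eq. (13)] then maximizes $\gamma_i(Y_i(t-1)+1)$. It leaves gaps of at least $2n-1$ at every $j\ge2$, so its cost is at least $N\gamma_1$.

Now visit each $j\ge2$ once every $\lceil\sqrt n\rceil$ slots, and PoI 1 otherwise. This costs $(1+o(1))\gamma_1$ as $n\to\infty$. Sublinear regret against belief-DPP therefore gives no constant approximation ratio.

## VI. Related Work

We discuss three lines of work.

**AoI with Random Arrivals.** Kadota and Modiano [2] proved a ratio of $4$ for stationary randomized scheduling with single-packet queues. They noticed that its optimal probabilities do not depend on the arrival rates, and that a stale delivery should be followed quickly by another. Their ratio holds even against schedulers that see every arrival, whereas our ratios concern schedulers that observe by capturing. For partial observations, Liu *et al.* [6] gave a Max-Weight guarantee that deteriorates as arrivals become rare. Zhao and Kadota [7] treated renewal sources, with ratio $4$ in the Bernoulli case. The lower bounds in these works depend on a policy only through its throughput, and do not add the mean event age to the scheduling delay.

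**Sampling and Periodic Scheduling.** Ramani *et al.* analyzed blind renewal sampling of a memory [3]. They also found the optimal sampler when the memory's age is known, leaving the unknown case open [8]. Theorem 2 bounds the optimum in that case, though it does not identify an optimal policy. Bar-Noy *et al.* [5] obtained a $9/8$-approximation from golden-ratio scheduling in a deterministic problem with no observations.

**Adaptivity Gaps.** Comparing adaptive and non-adaptive strategies is standard in stochastic optimization [9]. Running an adaptive strategy on an independent sample, as in the proof of Theorem 1(ii), is a known device [10]. Our potential argument is an average-cost verification argument. The new ingredients are the particular potentials and the inequalities they yield.

## VII. Conclusion

For independent Bernoulli events, learning and timestamp feedback together are worth a worst-case factor of exactly $\rho^*=1.32\ldots$ in long-run AoI. In **P1**, one fixed schedule is within $8/7$ of optimal for all event probabilities. We have not determined the exact constants for **P1**. The worst-case ratio lies between $1.04$ and $8/7$ for the best blind strategy, and between $1.107$ and $8/7$ for GR.

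## Appendix

All decimal comparisons below are evaluations of elementary functions at the stated points.

**Preliminaries.** Fix one PoI. If $\theta=1$, then $Y=\delta$, so Theorem 1(i) is immediate and Theorem 2 follows from Jensen's inequality for the gaps. Assume $\theta<1$.

Take a unit-rate Poisson process with an extra point at $0$, and let $\xi(x)$ be the time since its last point. Declare an event in slot $t$ when $((t-1)\eta,t\eta]$ contains a point. Then $X(t)=\lfloor\xi(t\eta)/\eta\rfloor$.

Put $S=\eta T$. Let $0=t_0<\dots<t_K=S$ consist of $0$, $S$, and the times $(t-1)\eta$ for the capture slots $t\le T$. Define

$$\lambda_k=\xi(t_k),\qquad d_k=t_{k+1}-t_k,\qquad\langle f\rangle=\mathbb E\sum_{k<K}f(\lambda_k,d_k),\qquad\mathcal A=\langle\lambda d+d^2/2\rangle,$$

$$P_dh(\lambda)=e^{-d}h(\lambda+d)+\int_0^de^{-x}h(x)\,dx.$$

**Lemma 2 (Embedding).** *For every strategy and every continuous $h$,*

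$$\varepsilon+\frac{\mathcal A}{\eta S}\le\bar Y\le\frac12+\frac{\mathcal A}{\eta S},\qquad\bar\delta=\frac12+\frac{\langle d^2/2\rangle}{\eta S},\tag{4}$$

$$\langle P_dh(\lambda)-h(\lambda)\rangle=\mathbb Eh(\xi(S))-h(0),\tag{5}$$

$$\mathcal A=S+\langle d^2/2+(\lambda-1)u(d)\rangle-(1-e^{-S}).\tag{6}$$

*Proof.* A gap of $n$ slots that starts from the reading $X$ contributes $n(n+1)/2$ to $\sum\delta$. Write $d=\eta n$ and $\lambda=\eta(X+\omega)$ with $0\le\omega<1$. The gap contributes to $\sum Y$ the amount

$$nX+\frac{n(n+1)}2=\frac{\lambda d+d^2/2}{\eta^2}+n\Big(\frac12-\omega\Big).$$

Condition on all slot-level events, $U$, and the private randomness. This fixes the schedule. The conditional mean of $\omega$ is $b-\mu=\frac12-\varepsilon$, or $0$ before the first event. This proves (4).

Next, include $U$, the private randomness, and all events at the other PoIs in the initial σ-field. The strategy learns nothing about this PoI between its captures, so $t_{k+1}$ is determined at time $t_k$. By the Markov property, the conditional mean of $h(\lambda_{k+1})$ is $P_{d_k}h(\lambda_k)$. Summing over the at most $T$ gaps gives (5).

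Finally, $\xi(S)$ is distributed as $\min\{\mathrm{Exp}(1),S\}$. Taking $h(x)=x$ gives $\langle(1-\lambda)(1-e^{-d})\rangle=1-e^{-S}$. Together with $\langle d\rangle=S$, this is (6). □

### Proof of Theorem 1

**Lemma 3 (Potential).** *Eq. (3) has a root $\kappa\in(8/33,0.248)$. For any such root, $v=v_\kappa$ satisfies*

$$\Delta(\lambda,d):=v(\lambda)-R_\kappa(\lambda,d)-P_dv(\lambda)\ge0\qquad(\lambda\ge0,\ d>0).$$

*Equality holds when $v(\lambda)>0$ and $d$ attains $W_\kappa(\lambda)$.*

*Proof.* Let $\kappa\in[8/33,0.248]$. The function $v_\kappa$ is convex and nonincreasing, with $v_\kappa(0)=\kappa$. Also

$$\partial_dR_\kappa(x,d)=(1-x)(1-e^{-d})-\kappa(1+d).$$

Thus all maximizers are below $4$. At $x=1/4$, this derivative is at most $\frac34-\frac8{33}(2+\ln\frac{99}{32})<0$. Hence

$$W_\kappa(\tfrac14)=R_\kappa(\tfrac14,\tfrac12)<0.08-0.625\kappa,\qquad W_\kappa(0)\ge R_\kappa(0,3)>2.049-7.5\kappa.$$

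It follows that $v_\kappa(1/4)=0$. By convexity,

$$v_\kappa(x)\le\kappa(1-4x)_+,\qquad H_\kappa\le\kappa/8.\tag{7}$$

At $\kappa=0.248$, the concave function $\partial_dR_\kappa(0,\cdot)$ is positive at $1/2$ and at $2.7$. So $W_\kappa(0)\le e^{-2.7}-1+(1-\kappa)^2/(2\kappa)<0.208$, and $W_\kappa(0)+H_\kappa<\kappa$.

At $\kappa=8/33$, this derivative is positive at $1/2$ and negative at $3$. The maximizer for $x=0$ then has $u(d)<2.05$, so $v_\kappa(x)\ge(\kappa-2.05x)_+$. Thus $H_\kappa\ge e^{-1/8}\kappa^2/4.1>0.0126$. Since $R_\kappa(0,3)>0.2316$, we get $W_\kappa(0)+H_\kappa>\kappa$. Continuity gives a root.

Fix a root. For $d\ge1/2$, (7) gives $P_dv(\lambda)=H_\kappa=\kappa-W_\kappa(0)$. The inequality and its equality case then follow from the definition of $v$.

For $d<1/2$, we have $v(\lambda)\ge e^{-d}v(\lambda+d)$. It suffices to show

$$u(d)-\kappa(d+d^2/2)+\int_0^dv(x)\,dx\le0.$$

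For $d\le1/4$, (7) and $u\le d^2/2$ bound the left side by $(1-5\kappa)d^2/2\le0$. On $[1/4,1/2]$, it is at most $u(d)-\kappa(d+d^2/2)+\kappa/8$. This function is convex there, and its endpoint values are at most $(1-5\kappa)/32<0$ and $u(\frac12)-\kappa/2<0$. □

Fix a root $\kappa$. Combining (6) with (5) for $h=v$ gives

$$\mathcal A=(1-\kappa)\big(S+\langle d^2/2\rangle\big)+\langle\Delta\rangle-E,\qquad0\le E\le1+\kappa.\tag{8}$$

*Part (i).* Use $\Delta\ge0$ in (8), and substitute into (4):

$$\bar Y\ge\varepsilon+(1-\kappa)\Big(b+\bar\delta-\frac12\Big)-\frac{1+\kappa}{\eta^2T}.$$

The claim follows from $b+\varepsilon=\mu+\frac12$, $\varepsilon\ge0$, and $\eta\ge\theta$.

*Part (ii).* Given a permitted $\pi$, let $\tilde\pi$ run $\pi$ with the same $U$ on privately simulated events. Then $\tilde\pi$ is blind, and $(U,\tilde\pi)$ has the law of $(U,\pi)$. So $\tilde\pi$ is permitted. By Lemma 1 and part (i),

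$$J_\theta(\tilde\pi)=\sum_i\gamma_i\mu_i+D(\pi)\le\frac{J_\theta(\pi)}{1-\kappa}.$$

The statement about $q$ follows from Lemma 1.

*Part (iii).* Take one PoI of weight $1$, and let $\eta\to0$. Define $\pi^*$ as follows. After a reading $X$, put $x=\eta X$, starting with $x=0$. If $v(x)=0$, wait one slot. Otherwise wait $\lceil d^*(x)/\eta\rceil$ slots, where $d^*(x)\in[\frac12,4]$ attains $W_\kappa(x)$. Note that $x\le\lambda<x+\eta$.

In the second case, $\Delta(x,d^*(x))=0$ and $\Delta$ is Lipschitz on bounded sets, so $\Delta(\lambda,d)=O(\eta)$. In the first case, $v(\lambda)=v(\lambda+\eta)=0$ and $v(0)=\kappa$, so

$$\Delta(\lambda,\eta)=(\lambda-1)u(\eta)+\kappa\Big(\eta+\frac{\eta^2}2\Big)-\int_0^\eta e^{-y}v(y)\,dy=O\big((1+\lambda)\eta^2\big).$$

Hence $\Delta\le C\eta(1+\lambda)d$ for an absolute constant $C$. The only exception is a long gap truncated at $S$, which contributes $O(1)$. Therefore $\langle\Delta\rangle\le C\eta(S+\mathcal A)+O(1)$.

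All $d_k$ are at most $5$ for small $\eta$. So (8) gives $\mathcal A/S\le(1-\kappa)(1+\langle d^2/2\rangle/S)+O(\eta+1/S)$. By (4),

$$J_\theta(\pi^*)\le(1-\kappa)\big(\mu+D(\pi^*)\big)+O(1).$$

Now impose the constraint $D(\pi)\ge D(\pi^*)$, which depends only on the law of the schedule. Every permitted blind strategy costs at least $\mu+D(\pi^*)$, and $\mu\to\infty$. So no constant below $1/(1-\kappa)$ is valid.

Every root in the interval thus yields the same optimal constant, and the root is unique. □

### Proof of Theorem 2

We use the potential $e^{-s\lambda}$, minimize over $\lambda$, and show that the resulting function of $d$ lies almost above its tangent. Let $(s,\nu)$ be $(2/3,1)$ or $(1,5/4)$, and define

$$w(d)=1-e^{-(1+s)d},\qquad a=w'/w,\qquad z=u'-au=d-(1+a)u.$$

**Lemma 4.** *The function $z$ is increasing, $0<z<1$, and $\nu z^2\le su$. For $d\ge9/4$, also $z\le su$.*

*Proof.* We have $a\le1/(e^d-1)\le1/d$ and $u<d(1-e^{-d})$, so $0<z<1-e^{-d}$. From $a'=-(1+s)a-a^2$ we get

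$$z'=e^{-d}-az+(1+s)au>0.$$

The function $u/(1-e^{-d})=d/(1-e^{-d})-1$ increases and exceeds $3/2$ at $9/4$. Hence $z\le2u/3$ for $d\ge9/4$, which gives both inequalities there.

For $d\le9/4$, we use

$$u(d)\ge\frac{18d^2}{(6+d)^2},\qquad x\coth x\ge1+\frac{5x^2}{15+x^2}.\tag{9}$$

The second bound truncates Lambert's continued fraction $x\coth x=1+x^2/(3+x^2/(5+\cdots))$. The first is equivalent to $e^d(36-24d+7d^2-d^3)\le(6+d)^2$. These two sides agree to second order at $0$, and the left side has third derivative $-e^dd^2(2+d)\le0$.

The first bound in (9) gives

$$\frac{\sqrt{18}\,z}{\sqrt u}\le Z:=6+d-\frac{18\,d(1+a)}{6+d}.$$

Moreover $da=x\coth x-x$ for $x=(1+s)d/2$. Write $t=d-1\in[-1,5/4]$.

For $s=2/3$, (9) gives $d(1+a)\ge1+\frac d6+\frac{25d^2}{108+5d^2}$. Then $Z\le3.45<\sqrt{12}$, because

$$450d^2-(d-0.45)(6+d)(108+5d^2)=14.95+8.35t+t^2(242.25-47.75t-5t^2)>0.$$

For $s=1$, (9) gives $d(1+a)\ge\frac{15+6d^2}{15+d^2}$. Then $Z\le3.75<\sqrt{14.4}$, because

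$$18(15+6d^2)-(d+2.25)(6+d)(15+d^2)=14+6.5t+t^2(48.75-12.25t-t^2)>0.$$

Thus $z^2\le2u/3$ and $z^2\le4u/5$, respectively. □

Fix $m>0$, and define

$$\Lambda=\frac{u(m)}{w(m)}\cdot\frac{e^{4s/5}}{1+s},\qquad F(\lambda,d)=\frac{d^2}2+(\lambda-1)u(d)+\frac\Lambda s\,w(d)\big((1+s)e^{-s\lambda}-1\big).$$

Note that $\Lambda\le1.12m$. Let $G(d)=\min_{\lambda\ge0}F(\lambda,d)$. The minimizer is

$$\ell(d)=\Big(\frac45-\frac1s\ln\frac{u(d)/w(d)}{u(m)/w(m)}\Big)_+.$$

It is nonincreasing, with $\ell'=-z/(su)$ where it is positive. The function $G$ is continuously differentiable and piecewise smooth, and

$$G(m)=\frac{m^2}2-\sigma u(m),\qquad\sigma=\frac15+\frac1s\Big(\frac{e^{4s/5}}{1+s}-1\Big).$$

**Lemma 5 (Approximate Tangent).** *For all $d>0$, $G(d)\ge G(m)+G'(m)(d-m)-\beta$. For $s=1$ we may take $\beta=\frac8{375}$. For $s=2/3$ we may take*

$$\beta=\max\Big\{\frac9{800},\ \frac{56}{375}\sup_{m\le d<9/4}z(1-z)\Big\},$$

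*where an empty supremum is zero.*

*Proof.* Put $Q=z+\ell(1-z)$. Where $\ell>0$, we have $\Lambda(1+s)we^{-s\ell}=u$. Using $w''=-(1+s)w'$, we get $F_{\lambda d}=z$ and

$$F_{dd}=1+(\ell-1)e^{-d}+au\,\frac{e^{s\ell}-1-s}{s}\ge1+(\ell-1)(e^{-d}+au)=Q.$$

Where $\ell=0$, we have $\Lambda(1+s)w\le u$, so $G''\ge u'-au=Q$. In both regions,

$$-G''\le z|\ell'|-Q\le z(|\ell'|-1).\tag{10}$$

By Lemma 4, $\nu z|\ell'|\le1$, so the middle expression is at most $|\ell'|z(1-\nu Q)$. If $\nu\ell\ge1$, then $\nu Q\ge1$. Otherwise $1-\nu Q\le(1-\nu\ell)(1-\nu z)$. For $d\ge9/4$ we have $|\ell'|\le1$, and so $G''\ge0$. Altogether,

$$-G''\le\chi(d)\,(1-\nu\ell)_+\,|\ell'|,\qquad\chi(d)=\big(z(1-\nu z)\big)_+\mathbf 1_{\{d<9/4\}}\le\frac1{4\nu}.\tag{11}$$

*To the right of $m$.* Let $g(d)=G'(m)-G'(d)$ and $\bar\chi=\sup_{d\ge m}\chi(d)$. By (11), $g(d)\le\bar\chi\int_{\ell(d)}^{4/5}(1-\nu x)\,dx$. Changing variables gives

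$$\int_m^dg_+|\ell'|\le\bar\chi\int_0^{4/5}x(1-\nu x)\,dx.$$

By (10), $1\le|\ell'|-g'/z$. Multiply by $g_+$ and integrate. Since $g(m)=0$ and $z$ increases,

$$\int_m^d\frac{g_+g'}z=\frac{g_+(d)^2}{2z(d)}+\int_m^d\frac{g_+^2z'}{2z^2}\ge0.$$

Hence $G(d)$ falls below the tangent by at most

$$\int_m^dg_+\le\bar\chi\int_0^{4/5}x(1-\nu x)\,dx.$$

This equals $\frac{56}{375}\bar\chi$ for $\nu=1$, and is at most $\frac8{375}$ for $\nu=5/4$.

*To the left of $m$.* Here $\ell\ge4/5$. For $\nu=5/4$, (11) shows that $G$ is convex on this side. For $\nu=1$, it gives

$$G'(d)-G'(m)\le\frac14\int_{4/5}^1(1-x)\,dx=\frac1{200},$$

and this difference is nonpositive for $9/4\le d\le m$. The shortfall is therefore at most $\frac94\cdot\frac1{200}=\frac9{800}$. □

Now take $m=S/\mathbb EK$. Then $\langle d-m\rangle=0$ and $m\ge\eta/(r+1/T)$. Eq. (5) with $h(x)=e^{-sx}$ gives

$$\big\langle w(d)\big((1+s)e^{-s\lambda}-1\big)\big\rangle=(1+s)\big(1-\mathbb Ee^{-s\xi(S)}\big)\le s.$$

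Combining this with (6) and Lemma 5,

$$\mathcal A\ge S+\langle G(d)\rangle-1-\Lambda\ge S\Big(1+\frac m2-\frac{\sigma u(m)+\beta}m\Big)-1-1.12m.$$

Let $\bar\sigma\ge\sigma$. The bracket is at least $0.8773+0.4857m$ whenever

$$\phi(m):=0.1227m+0.0143m^2-\bar\sigma u(m)\ge\beta.$$

The following choices cover all $m\ge1/4$.

| Range of $m$ | $s$ | $\bar\sigma$ | $\beta$ at most | $\phi$ at least |
|---|---|---|---|---|
| $[1/4,\,1]$ | $1$ | $0.3128$ | $0.0214$ | $0.0219$ |
| $[1,\,7/4]$ | $2/3$ | $0.23415$ | $0.0374$ | $0.0422$ |
| $[7/4,\,9/4]$ | $2/3$ | $0.23415$ | $0.0290$ | $0.0311$ |
| $[9/4,\,\infty)$ | $2/3$ | $0.23415$ | $0.01125$ | $0.0117$ |

In the first two rows, $\phi$ is concave, so it suffices to check the endpoints. The third bound on $\beta$ uses $z(7/4)>0.738$.

For the last two rows, $\phi'$ is convex, is negative at $7/4$ and at $3.6$, and satisfies $0<\phi'(3.7)<0.0002$. So $\phi$ decreases on $[7/4,3.6]$, and the third row needs only $\phi(9/4)$. The minimum on $[9/4,\infty)$ lies in $[3.6,3.7]$ and is at least $\phi(3.7)-0.00002>0.0117$.

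For $m\le1/4$, (6) and $u\le d^2/2$ give $\mathcal A\ge S-1$, while $0.8773+0.4857m\le1$.

The pair $(3/4,1/2)$ follows from the first pair when $m\le8$. For $m>8$, the last row gives $\sigma u(m)+\beta\le\sigma m<m/4$.

For both pairs we conclude that

$$\mathcal A\ge S(a_0+a_1m)-1-1.12m\ge(S-3)(a_0+a_1m).$$

Substituting into (4) and using $S\ge\theta T$ proves the theorem. □

### Proof of Theorem 3

Let $f_1=f_2=1,f_3=2,\ldots$ be the Fibonacci numbers. They satisfy $\alpha^kf_{k+1}+\alpha^{k+1}f_k=1$. We use the three-gap theorem for return times [11] in its golden-ratio case (see also [4]):

> For rotation by $\alpha$, an interval of length $r\in(\alpha^k,\alpha^{k-1}]$, $k\ge1$, has first-return times $f_k$, $f_{k+1}$, $f_{k+2}$ on subintervals of lengths $r-\alpha^k$, $r-\alpha^{k+1}$, $\alpha^{k-1}-r$, respectively.

By equidistribution, a PoI with rate $r$ under GR has mean capture age $(1+M(r))/2$, where $M(r)$ is the sum of these lengths times the squared return times. Expanding,

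$$M(r)=A_k-2f_kf_{k+1}r,\qquad A_k=f_{k+2}+f_kf_{k+1}\alpha^{k-1}.\tag{12}$$

By the AM–GM inequality,

$$M(r)-\frac{1.11}r\le A_k-\sqrt{8.88f_kf_{k+1}}.$$

For $k=1,2$, the right side is below $0.022$. For $k\ge3$, put $y^2=f_{k+1}/f_k\in[3/2,5/3]$. Then

$$\frac{A_k}{\sqrt{f_kf_{k+1}}}=y+\frac1y+\frac{y}{\alpha(y^2+\alpha)}.$$

Since $(y^2+\alpha)^2\ge8\alpha(y^2-\alpha)$, the derivative of this function is at least $\frac13-\frac1{8\alpha^2}>0$. Its square at $y^2=5/3$ is $8.8796\ldots<8.88$. Thus $M(r)\le1.11/r+0.022$ for all $r$, and Lemma 1 gives

$$J_\theta(\mathrm{GR})\le\sum_i\gamma_i\Big(b_i+\varepsilon_i+0.011+\frac{0.555}{r_i^*}\Big).$$

For any feasible strategy, take a sequence of horizons along which its rates converge. The limit is feasible for (2), so Theorem 2 gives

$$\mathrm{OPT}_\theta\ge\sum_i\gamma_i\Big(0.8773\,b_i+\varepsilon_i+\frac{0.4857}{r_i^*}\Big).$$

We have $\frac87\cdot0.4857>0.555$ and $\frac87\cdot0.8773>1.0026$. It remains to check that $0.0026b+\varepsilon/7\ge0.011$.

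By (9), $\varepsilon\ge5\eta/(60+\eta^2)$. For $\eta\le1$,

$$0.0026b+\frac\varepsilon7\ge\frac{0.0026}\eta+\frac{5\eta}{427}\ge2\sqrt{\frac{0.013}{427}}>0.011.$$

For $\eta\ge1$, monotonicity gives $\varepsilon/7\ge5/427>0.011$. □
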